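\documentclass{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\integer}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Linv}{L^{\#}}
\newcommand{\Tcon}{T_{\textup{con}}}
\newcommand{\Tlin}{T_{\textup{lin}}}
\newcommand{\Thalf}{T_{1/2}}
\newcommand{\Dmin}{\Delta_{\min}}
\newcommand{\aLow}{a_{\min}}
\newcommand{\aUp}{a_{\max}}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

\title{Continuous-time quantized consensus:\\ the convergence time on fixed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

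\begin{document}
\maketitle

\begin{abstract}
This paper determines how long a network of integrators takes to agree when the agents exchange quantized states. The network is any directed graph with constant weights and a globally reachable node, and all Krasovskii solutions are considered. For a uniform quantizer of precision $\Delta$, quantized consensus is reached at most $24$ half-lives after the unquantized dynamics, started at the same point, has reduced its disagreement to $\Delta$. Here the half-life is the worst-case time in which the unquantized dynamics halves the disagreement. The earlier estimate was exponential in the network size and proportional to $1/\Delta$.
The worst convergence time over initial disagreements of at most $K\Delta$, $K\ge2$, is then identified on every such graph, within universal constant factors. Under detailed balance, and thus on undirected and on single-leader networks, it has the same order as without quantization. On directed cycles it can be smaller by a factor proportional to the network size. An example shows that the comparison with the unquantized dynamics fails for time-varying weights.
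\end{abstract}

\section{Introduction}

Consensus algorithms are designed for agents who exchange real numbers, but they run on channels of finite precision. One therefore needs to know how accurate the agreement can be, and how much longer it takes. For linear consensus on a fixed network the speed is well understood, because it is the mixing speed of a Markov chain~\cite{LP17}. Quantization makes the dynamics discontinuous, and this description is lost. In discrete time, a standard remedy is to treat the rounding errors as a bounded disturbance~\cite{RSW98,FCFZ09}. This approach retains the linear rate, but the accuracy it guarantees deteriorates, in general, as the network grows. Finer analyses of deterministic schemes are given in~\cite{ELB14,BKKMU14}. For randomized quantized gossip~\cite{KBS07}, the convergence time has been related to hitting times of random walks~\cite{EB14}.

The present paper concerns the continuous-time system $\dot x=-Lq(x)$, where $L$ is the Laplacian of a graph with $N$ nodes and $q$ is a quantizer. For uniform quantizers of precision $\Delta$, Ceragioli, De Persis and Frasca~\cite{CDF11} showed that generalized solutions are needed, and proved convergence to a single quantization interval on undirected graphs. On balanced graphs they also proved exponential approach to a neighborhood of consensus, whose radius depends on the graph. Wei, Yi, Sandberg and Johansson~\cite{WYSJ17} proved asymptotic convergence for monotone interaction maps on directed graphs, without a time estimate. To our knowledge, the only estimate of the time $\Tcon$ needed to reach a single quantization interval on general directed graphs is that of Frasca~\cite[Proposition~4]{Frasca12}. For a fixed topology with weights in $[\aLow,\aUp]$, it reads
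\begin{equation}\label{eq:old}
\Tcon\le \frac{N}{\aLow}\left(\frac{N\aUp}{\aLow}\right)^{N}\frac{\max_{i,j}|q(x_i(0))-q(x_j(0))|}{\Delta}.
\end{equation}
That paper also gives two families of slow solutions, and reads its results as evidence that quantization changes the speed of convergence qualitatively. Simulations, on the other hand, show no such loss~\cite{CDF11}. This leaves open whether quantization can slow down a given network, and by how much.

\subsection*{Statement of contributions}
We answer this question for all directed networks with constant weights and a globally reachable node, and for all Krasovskii solutions. For a uniform quantizer we prove the following.
\begin{enumerate}
\item If the linear dynamics $\dot y=-Ly$, with $y(0)=x(0)$, reaches disagreement $\Delta$ at time $\Tlin$, then
$$\Tcon\le \Tlin+24\,\Thalf,$$
where $\Thalf$ is the half-life of the linear dynamics (Corollary~\ref{cor:uniform}). The constant does not depend on the graph, on $N$, on $\Delta$ or on the initial condition.
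\item For every $K\ge 2$, the worst convergence time from initial disagreement at most $K\Delta$ lies between $\Theta(K)/5$ and $7\,\Theta(K)$, where $\Theta(K)$ is an explicit function of $L$ and $K$ (Theorem~\ref{th:order}).
\item Under detailed balance, this worst time is within universal constant factors of its linear counterpart (Theorem~\ref{th:reversible}). Without detailed balance the quantized system can be much faster (Example~\ref{ex:cycle}).
\end{enumerate}
The upper bounds follow from Theorem~\ref{th:main}, which covers every non-decreasing quantizer whose levels are uniformly separated. Unlike~\eqref{eq:old}, our results do not allow the weights to depend on time. Example~\ref{ex:switching} shows that the comparison in (i) needs this restriction.

The proof is a maximum principle for the time integrals of the transmitted values, in which the maximum is taken over the agents and over the end point of the integration. Integrating in time is a classical device. It is used for the Stefan problem~\cite{Duvaut73}, for the divisible sandpile~\cite{LevinePeres09} and in load balancing~\cite{BKKMU14}, and solutions of $w^\top L=(e_i-e_j)^\top$ play a related role in~\cite{WYSJ17}. What we add is that the maximum decreases at a rate of at least one quantization step, whatever the graph. No symmetry or functional inequality is used, in contrast with energy proofs of finite-time extinction for nonlinear diffusions on graphs~\cite{BHSW26}.

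\section{Mathematical tools: ODEs, graphs and linear consensus}

Let $f:\real^N\to\real^N$ be locally bounded. A Krasovskii solution of $\dot x=f(x)$ is a locally absolutely continuous function such that $\dot x(t)\in\K f(x(t))$ for almost every $t$, where
$$\K f(x)=\bigcap_{\delta>0}\overline{\mathrm{co}}\,\{f(x'):|x'-x|<\delta\}.$$
Solutions exist locally from every initial condition, and can be continued as long as they stay bounded~\cite{Hajek79}. They include all Filippov and Carath\'eodory solutions.

Let $I$ be a set of $N\ge2$ nodes, and let $a_{ij}\ge0$ be constant weights with $a_{ii}=0$. The graph $\G$ has an arc from $i$ to $j$ when $a_{ij}>0$. Its Laplacian is given by $(Lv)_i=\sum_j a_{ij}(v_i-v_j)$. A node that can be reached from every other node is called globally reachable, or a \emph{root}. \emph{Throughout the paper, $\G$ is assumed to have a root.} The set $I_0$ of the roots induces a strongly connected subgraph, and no arc leaves it.

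A \emph{maximizer} of $v\in\real^I$ is a node at which $v$ is largest. We use the following maximum principle, and its mirror image for minimizers.
\begin{itemize}
\item[(M)] Every maximizer $i$ of $v$ satisfies $(Lv)_i\ge0$. If some root is not a maximizer, then some maximizer satisfies $(Lv)_i>0$.
\end{itemize}
For the second claim, follow a path from a maximizer to that root, and take the tail of an arc which leaves the set of maximizers.

We also recall some standard facts about the Markov chain generated by $-L$. There is a unique probability vector $\pi$ with $\pi^\top L=0$, and its support is $I_0$. The matrices $e^{-tL}$ are stochastic and converge exponentially to $\Pi=\one\pi^\top$, where $\one$ is the vector of ones. The group inverse
$$\Linv=\int_0^\infty\big(e^{-tL}-\Pi\big)\,dt$$
commutes with $e^{-tL}$ and satisfies $L\Linv=\Linv L=\Id-\Pi$ and $\Linv\one=0$.

Disagreement is measured by the seminorm $\osc v=\max_iv_i-\min_iv_i$. For a matrix $M$ with constant row sums we let
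$$\|M\|=\max\{\osc(Mv):\osc v\le1\}.$$
This is the operator norm of the map induced by $M$ on $\real^I/\real\one$. It is submultiplicative, it is at most $1$ for stochastic matrices, and $\|\Pi\|=0$. We define
$$d(t)=\|e^{-tL}\|,\qquad \tau=\|\Linv\|,\qquad \Tlin^*(K)=\min\{t\ge0: d(t)\le 1/K\}.$$
Thus $\Tlin^*(K)$ is the worst-case time in which linear consensus divides the disagreement by $K$. We call $\Thalf=\Tlin^*(2)$ the \emph{half-life} of the network. It is a version of the total variation mixing time~\cite{LP17}. Since $d(t)\le2^{-\lfloor t/\Thalf\rfloor}$, we have
\begin{equation}\label{eq:tau}
\tau\le\int_0^\infty d(t)\,dt\le2\,\Thalf .
\end{equation}

\section{Problem statement and main result}

A \emph{quantizer} is a non-decreasing map $q:\real\to\real$ whose distinct values differ by at least some $\Dmin>0$. Its discontinuity points are called \emph{thresholds}. Every bounded interval contains finitely many of them, and $q$ is locally constant elsewhere. The one-sided limits $q^-(\xi)$ and $q^+(\xi)$ are values of $q$, and $\K q(\xi)=[q^-(\xi),q^+(\xi)]$. Moreover:
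\begin{itemize}
\item[(Q1)] if $\xi<\xi'$, then $q^+(\xi)\le q^-(\xi')$;
\item[(Q2)] $\K q(\xi')\subseteq\K q(\xi)$ for all $\xi'$ close enough to $\xi$.
\end{itemize}
We study the dynamics
\begin{equation}\label{eq:dyn}
\dot x_i=\sum_{j\in I}a_{ij}\big(q(x_j)-q(x_i)\big),\qquad i\in I .
\end{equation}
By measurable selection, its Krasovskii solutions are the locally absolutely continuous functions for which there is a measurable $z(\cdot)$ with
$$\dot x(t)=-Lz(t)\ \text{ for almost every }t,\qquad z_i(t)\in\K q(x_i(t))\ \text{ for all $i$ and $t$}.$$
We fix one such $z$ for each solution, and think of $z_i$ as the value transmitted by agent $i$. The weighted average $\bar x=\pi^\top x(t)$ is constant in time.

As observed in~\cite{CDF11,WYSJ17}, the largest state never increases and the smallest never decreases. Indeed, let $m=\max_ix_i(t_0)$. For a short time after $t_0$ all agents transmit at most $q^+(m)$. During this time an agent with $x_i>m$ transmits exactly $q^+(m)$, so that $\dot x_i\le0$, and hence no state can exceed $m$. It follows that all solutions extend to $[0,\infty)$, and we only consider such complete solutions.

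A state $x$ is a \emph{quantized consensus} if the intervals $\K q(x_i)$, $i\in I$, have a common point. Equivalently, no threshold lies strictly between $\min_ix_i$ and $\max_ix_i$. The set $\D$ of these states is closed, and no solution leaves it. The \emph{convergence time} of a solution is
$$\Tcon=\inf\{t\ge0:x(t)\in\D\}.$$
We compare it with the linear solution $y(t)=e^{-tL}x(0)$.

\begin{theorem}[Convergence time for general quantizers]\label{th:main}
Let $\G$ have constant weights and a root, let $q$ be a quantizer, and let $x(t)$ be a Krasovskii solution to~\eqref{eq:dyn}. Then, for every $t\ge0$,
\begin{equation}\label{eq:main}
\Tcon\le t+\frac{6}{\Dmin}\,\osc\big(\Linv x(t)\big).
\end{equation}
If moreover $|q(\xi)-\xi|\le\Delta/2$ for all $\xi\in\real$, and $\Tlin=\min\{t\ge0:\osc y(t)\le\Delta\}$, then
\begin{equation}\label{eq:main2}
\Tcon\le\Tlin+24\,\frac{\Delta}{\Dmin}\,\Thalf .
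\end{equation}
If $\G$ is strongly connected, the constants $6$ and $24$ can be replaced by $2$ and $8$.
\end{theorem}

\begin{proof}
For $0\le s\le t$, define
$$u(t)=\Linv x(t),\qquad\omega(t)=\osc u(t),\qquad F(s,t)=\int_s^tz(\sigma)\,d\sigma .$$
Then $Lu=x-\bar x\one$ and $\dot u=-(\Id-\Pi)z$ almost everywhere. Therefore
\begin{equation}\label{eq:F}
x(s)-x(t)=LF(s,t),\qquad \osc F(s,t)=\osc\big(u(s)-u(t)\big).
\end{equation}

\medskip\noindent\emph{Step 1: the function $\omega$ is non-increasing.}
Since $\omega$ is locally Lipschitz, it suffices to consider a time $t>0$ at which $\omega$ is differentiable and $\dot u=-(\Id-\Pi)z$. Let $i$ be any maximizer and $j$ any minimizer of $u(t)$. The nonnegative function $\omega-(u_i-u_j)$ vanishes at $t$, so
$$\dot\omega(t)=z_j(t)-z_i(t).$$
If $\omega(t)=0$, we take $i=j$ and obtain $\dot\omega(t)=0$. Otherwise, a root cannot be both a maximizer and a minimizer. By (M) we can then choose $i$ and $j$ so that $x_i-x_j=(Lu)_i-(Lu)_j>0$ at time $t$, and (Q1) gives $\dot\omega(t)\le0$. Together with~\eqref{eq:F}, this implies
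\begin{equation}\label{eq:budget}
\osc F(s,t)\le2\,\omega(0)\qquad\text{for all }0\le s\le t .
\end{equation}

\medskip\noindent\emph{Step 2: the roots agree by time $t_1=2\,\omega(0)/\Dmin$.}
Fix $T>t_1$ and, for $s\in[0,T]$, let
$$V(s)=\max\big\{F_i(s,t)-F_j(s,t)\,:\ i,j\in I_0,\ t\in[s,T]\big\}.$$
The function $V$ is continuous, and $0\le V\le2\,\omega(0)$ by~\eqref{eq:budget}. We claim that, if $s>0$ and $V(s)>0$, then
\begin{equation}\label{eq:rate}
V(s')\ge V(s)+\Dmin\,(s-s')
\end{equation}
for all $s'<s$ close enough to $s$.

Let $t$ be the \emph{earliest} time at which the maximum defining $V(s)$ is attained by some pair of roots. Then $t>s$, and $F(s,t)$ is not constant on $I_0$. We apply (M) to the subgraph induced by $I_0$, in which every node is a root. Since no arc leaves $I_0$, the first identity in~\eqref{eq:F} yields a maximizer $i$ and a minimizer $j$ of $F(s,t)$ on $I_0$ such that
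\begin{equation}\label{eq:strict}
x_i(s)>x_i(t),\qquad x_j(s)<x_j(t).
\end{equation}
Put $a=q^+(x_i(t))$ and $b=q^-(x_j(t))$. By (Q2), we have $z_i\le a$ and $z_j\ge b$ just before time $t$. If $a\le b$, then $F_i(s,\cdot)-F_j(s,\cdot)$ would be non-increasing just before $t$, and the maximum would be attained earlier. Hence $a>b$. As both numbers are values of $q$, it follows that $a-b\ge\Dmin$.

Near time $s$ the inequalities are reversed: by~\eqref{eq:strict}, continuity and (Q1), we have $z_i\ge a$ and $z_j\le b$ in a neighborhood of $s$. For $s'<s$ in this neighborhood,
$$V(s')\ge F_i(s',t)-F_j(s',t)\ge V(s)+(a-b)(s-s'),$$
which proves the claim.

Now let $V(s)>0$, and let $s_0$ be the smallest $s'\in[0,s]$ which satisfies~\eqref{eq:rate}. It exists by continuity, and $V(s_0)>0$. If $s_0$ were positive, the claim applied at $s_0$ would contradict its minimality. So $s_0=0$, and $2\,\omega(0)\ge V(0)>\Dmin\,s$, that is, $s<t_1$.

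We conclude that $V(t_1)=0$. Since $T$ is arbitrary, all roots transmit the same value at almost every time after $t_1$. Their states are therefore constant on $[t_1,\infty)$. If $\G$ is strongly connected, then $I_0=I$ and we have shown that $\Tcon\le t_1$.

\medskip\noindent\emph{Step 3: the other agents follow.}
Fix a root $r$, and denote by $x_r$ its constant state after $t_1$. Suppose that $T>t_1$ and $x(T)\notin\D$. By monotonicity of the extreme states, there is a threshold $\theta$ with
$$\min_ix_i(t)<\theta<\max_ix_i(t)\qquad\text{for all }t\le T .$$
Now put $a=q^+(\theta)$ and $b=q^-(\theta)$, so that $a-b\ge\Dmin$. If $x_r=\theta$, the root may transmit a time-varying value in $[b,a]$. To cover this case, we compare the agents with the signal $\zeta(t)=\max\{z_r(t),b\}$. We claim that
\begin{equation}\label{eq:oneside}
\int_{t_1}^T\big(a-\zeta(t)\big)\,dt\le2\,\omega(0).
\end{equation}
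For $s\in[t_1,T]$, let
$$W(s)=\max\Big\{\int_s^t\big(z_i(\sigma)-\zeta(\sigma)\big)\,d\sigma\,:\ i\in I,\ t\in[s,T]\Big\}.$$
The function $W$ is continuous. Since $\zeta\ge z_r$, inequality~\eqref{eq:budget} gives $0\le W\le2\,\omega(0)$.

We show that this maximum is always attained at a pair $(i,t)$ with $x_i(s)>\theta$. If $W(s)=0$, take $t=s$ and an agent with the largest state. If $W(s)>0$, let $t>s$ be the earliest time at which the maximum is attained. The root $r$ is not a maximizer of $F(s,t)$, because $z_r\le\zeta$. By (M) and~\eqref{eq:F}, some maximizer $i$ satisfies $x_i(s)>x_i(t)$. If $x_i(t)<\theta$, then $z_i\le b\le\zeta$ just before $t$, against the choice of $t$. Hence $x_i(s)>x_i(t)\ge\theta$.

For this pair we have $z_i\ge a$ near time $s$. Thus, if $s>t_1$,
$$W(s')\ge W(s)+\int_{s'}^s\big(a-\zeta(\sigma)\big)\,d\sigma$$
for all $s'<s$ close enough to $s$. The continuity argument of Step~2 extends this inequality to $s'=t_1$ and $s=T$, which proves~\eqref{eq:oneside}.

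There are now three cases. If $x_r<\theta$, then $\zeta=b$ and $(a-b)(T-t_1)\le2\,\omega(0)$. If $x_r>\theta$, the same bound follows after replacing $x$, $z$ and $q(\xi)$ by $-x$, $-z$ and $-q(-\xi)$. If $x_r=\theta$, then~\eqref{eq:oneside} and its mirror image read
$$\int_{t_1}^T(a-z_r)\,dt\le2\,\omega(0),\qquad\int_{t_1}^T(z_r-b)\,dt\le2\,\omega(0),$$
and their sum is $(a-b)(T-t_1)\le4\,\omega(0)$. In every case $T\le6\,\omega(0)/\Dmin$. This proves~\eqref{eq:main} for $t=0$. Since the system is autonomous, it holds for every $t$.

\medskip\noindent\emph{Step 4: comparison with the linear dynamics.}
Assume that $|q(\xi)-\xi|\le\Delta/2$ for all $\xi$. Then the error $\eta=z-x$ satisfies $\osc\eta\le\Delta$, and $\dot u=-Lu-(\Id-\Pi)\eta$. By variation of constants,
$$u(t)=\Linv y(t)-\int_0^te^{-(t-s)L}(\Id-\Pi)\,\eta(s)\,ds,$$
and therefore
\begin{equation}\label{eq:compare}
\big|\,\omega(t)-\osc\big(\Linv y(t)\big)\big|\le\Delta\int_0^td(s)\,ds\le\Delta\min\{t,\,2\,\Thalf\}.
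\end{equation}
At $t=\Tlin$ we have $\osc(\Linv y(t))\le\tau\Delta$. By~\eqref{eq:tau}, it follows that $\omega(\Tlin)\le4\,\Delta\,\Thalf$. Inserting this into~\eqref{eq:main} gives~\eqref{eq:main2}.
\end{proof}

Step~4 does treat quantization as a disturbance, but only in the equation for $u$, where the gain is at most $2\,\Thalf$ on every graph. In the equation for $x$, the same argument produces the factor $\int_0^\infty\|Le^{-tL}\|\,dt$, which is not bounded over all graphs. Steps~2 and~3 make an estimate of $x$ unnecessary.

\section{Uniform quantizers}

From now on, unless otherwise stated,
\begin{equation}\label{eq:uniform}
q(\xi)=\Delta\left\lfloor\frac{\xi}{\Delta}+\frac12\right\rfloor .
\end{equation}
A state belongs to $\D$ when all its components lie in one interval $[(k-\frac12)\Delta,(k+\frac12)\Delta]$, $k\in\integer$. In particular, $\osc x(t)\le\Delta$ for $t\ge\Tcon$. For real $K\ge2$, we denote by $\Tcon^*(K)$ the supremum of $\Tcon$ over all solutions with $\osc x(0)\le K\Delta$. By scaling, it does not depend on $\Delta$. Its linear counterpart is $\Tlin^*(K)$.

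\begin{corollary}[Uniform quantizers]\label{cor:uniform}
Let $\G$ have constant weights and a root, and let $q$ be as in~\eqref{eq:uniform}. Every Krasovskii solution to~\eqref{eq:dyn} satisfies $\Tcon\le\Tlin+24\,\Thalf$. Consequently, for every $K\ge2$,
$$\Tcon^*(K)\le\Tlin^*(K)+24\,\Thalf\le25\,\Tlin^*(K).$$
If $\G$ is strongly connected, the constants $24$ and $25$ can be replaced by $8$ and $9$.
\end{corollary}
\begin{proof}
Apply~\eqref{eq:main2} with $\Dmin=\Delta$. If $\osc x(0)\le K\Delta$, then $\Tlin\le\Tlin^*(K)$. Moreover, $\Thalf\le\Tlin^*(K)$ because $K\ge2$.
\end{proof}

In particular, $\Tcon^*(K)\le(\lceil\log_2K\rceil+24)\,\Thalf$. On a fixed network, the convergence time thus grows at most logarithmically in $1/\Delta$.

\subsection{Average consensus}
The weights are \emph{balanced} if $\sum_ja_{ij}=\sum_ja_{ji}$ for every $i$. In this case the dynamics preserves the arithmetic mean of the states, and the dependence on $N$ is at most polynomial.

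\begin{corollary}[Average-preserving dynamics]\label{cor:average}
In the setting of Corollary~\ref{cor:uniform}, let the weights be balanced. Let $\gamma$ be the second smallest eigenvalue of $(L+L^\top)/2$, and let $\aLow$ be the smallest positive weight. Then
$$\Tcon^*(K)\le\frac{9}{\gamma}\,\ln\big(K\sqrt N\big)\le\frac{9N^2}{2\,\aLow}\,\ln\big(K\sqrt N\big).$$
After time $\Tcon$, every state is within $\Delta$ of $\frac1N\sum_jx_j(0)$.
\end{corollary}
\begin{proof}
Here $\pi=\one/N$. So $\G$ is strongly connected and $\bar x$ is the arithmetic mean, which gives the last claim. Let $v$ have zero mean. Its Euclidean norm satisfies $(\osc v)^2/2\le|v|^2\le N(\osc v)^2/4$, and $|e^{-tL}v|\le e^{-\gamma t}|v|$. Hence $d(t)\le\sqrt N e^{-\gamma t}$, and Corollary~\ref{cor:uniform} gives the first inequality. Next, the Cauchy--Schwarz inequality along a simple path from a maximizer to a minimizer of $v$ gives
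$$v^\top Lv=\frac12\sum_{i,j}a_{ij}(v_i-v_j)^2\ge\frac{\aLow}{2N}(\osc v)^2\ge\frac{2\,\aLow}{N^2}\,|v|^2 .$$
Thus $\gamma\ge2\,\aLow/N^2$.
\end{proof}

\subsection{Exact order of the convergence time}
We now turn to lower bounds. The vector $\Linv y(t)=\int_t^\infty(y(s)-\bar x\one)\,ds$ is the error that the linear dynamics has yet to accumulate at time $t$. The next result shows that this integrated error governs the quantized system. Define
$$\Theta(K)=\min_{t\ge0}\Big\{t+K\,\big\|e^{-tL}\Linv\big\|\Big\}.$$

\begin{theorem}[Order of $\Tcon$]\label{th:order}
Let $\G$ have constant weights and a root, and let $q$ be as in~\eqref{eq:uniform}.
\begin{enumerate}
\item Every Krasovskii solution to~\eqref{eq:dyn} satisfies
$$\frac{\vartheta-\tau}{2}\le\Tcon\le7\,\vartheta,\qquad\text{where}\quad\vartheta=\min_{t\ge0}\Big\{t+\frac1\Delta\osc\big(\Linv y(t)\big)\Big\}.$$
\item For every $K\ge2$,
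$$\frac15\,\Theta(K)\le\Tcon^*(K)\le7\,\Theta(K).$$
\item On a given network, $\Tcon^*(K)-\Tlin^*(K)$ stays bounded as $K\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
By~\eqref{eq:main} and~\eqref{eq:compare}, we have $\Tcon\le7t+\frac6\Delta\osc(\Linv y(t))$ for every $t\ge0$. This gives the upper bounds in (i) and (ii).

If $T\ge\Tcon$, then $\osc x(T)\le\Delta$ and so $\omega(T)\le\tau\Delta$. By~\eqref{eq:compare},
\begin{equation}\label{eq:lower}
\frac1\Delta\osc\big(\Linv y(T)\big)\le\tau+\min\{T,\,2\,\Thalf\}.
\end{equation}
Taking $T=\Tcon$ gives $\vartheta\le2\,\Tcon+\tau$, which completes (i).

Now let $T=\Tcon^*(K)$. Then~\eqref{eq:lower} holds for every initial condition with $\osc x(0)\le K\Delta$, and hence
\begin{equation}\label{eq:lower2}
K\,\big\|e^{-TL}\Linv\big\|\le\tau+\min\{T,\,2\,\Thalf\}.
\end{equation}
Since $\Linv=e^{-TL}\Linv+\int_0^T(e^{-sL}-\Pi)\,ds$ and $K\ge2$, we obtain $\tau\le\frac12(\tau+T)+T$, that is, $\tau\le3T$. Therefore $\Theta(K)\le2T+\tau\le5T$, which completes (ii).

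Finally, \eqref{eq:lower2} and~\eqref{eq:tau} give $d(T)=\|Le^{-TL}\Linv\|\le4\,\|L\|\,\Thalf/K$. Choose an integer $n\ge0$ with $2^n\ge4\,\|L\|\,\Thalf$. Then $\Tlin^*(K)\le T+n\,\Thalf$. Together with Corollary~\ref{cor:uniform}, this proves (iii).
\end{proof}

The weights satisfy \emph{detailed balance} if $\pi_ia_{ij}=\pi_ja_{ji}$ for all $i,j$. This condition only constrains the arcs between roots. It holds on every undirected graph, and on every directed graph with a single root, that is, with a single leader.

\begin{theorem}[Networks with detailed balance]\label{th:reversible}
In the setting of Theorem~\ref{th:order}, let the weights satisfy detailed balance. Then, for every $K\ge2$,
$$\frac1{70}\,\Tlin^*(K)\le\Tcon^*(K)\le25\,\Tlin^*(K).$$
\end{theorem}
\begin{proof}
Write $\Theta=\Theta(K)$, which is positive. By Corollary~\ref{cor:uniform} and Theorem~\ref{th:order}, it suffices to prove
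\begin{equation}\label{eq:linTheta}
\Tlin^*(K)\le14\,\Theta .
\end{equation}
At a fixed precision, inequalities of this type go back to Aldous~\cite{Aldous82}. To obtain a constant independent of $K$ we use a maximal function, an idea taken from Basu, Hermon and Peres~\cite{BHP17}.

The function $\|e^{-tL}\Linv\|$ is non-increasing, and the minimum defining $\Theta$ is attained at some $t\le\Theta$. Hence $\|e^{-tL}\Linv\|\le\Theta/K$ for all $t\ge\Theta$. The stochastic matrix
$$B=\frac1{8\Theta}\int_\Theta^{9\Theta}e^{-tL}\,dt=\Pi+\frac1{8\Theta}\big(e^{-\Theta L}-e^{-9\Theta L}\big)\Linv$$
thus satisfies $\|B\|\le\frac1{4K}$ and $\pi^\top B=\pi^\top$.

By detailed balance, the block of $L$ indexed by $I_0$ is self-adjoint for the inner product with norm $|v|_\pi=(\sum_i\pi_iv_i^2)^{1/2}$. If $I_0$ has at least two nodes, let $\lambda$ be the smallest positive eigenvalue of this block, and put $s=\lambda^{-1}\ln(2K)\ge\lambda^{-1}$. If $I_0$ is a single node, put $s=0$.

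We first check that $s\le5\Theta$, which is clear when $s=0$. Since $L$ is block triangular, $\lambda$ is an eigenvalue of $L$ with a real non-constant eigenvector. Applying $B$ to it and using Jensen's inequality gives
$$\frac1{4K}\ge\|B\|\ge\frac1{8\Theta}\int_\Theta^{9\Theta}e^{-\lambda t}\,dt\ge e^{-5\lambda\Theta},$$
so that indeed $s\le5\Theta$.

Next, let $v\in[0,1]^I$ and define
$$h(t)=e^{-tL}v-(\pi^\top v)\one,\qquad g_i=\sup_{t\ge s}|h_i(t)|\in[0,1].$$
We claim that $\pi^\top g\le\frac1{4K}$. If $I_0$ is a single node, then $h$ vanishes there and $\pi^\top g=0$. Otherwise, $|h(0)|_\pi\le\frac12$, and for $t\ge1/\lambda$ the function $\mu\mapsto\mu e^{-\mu t}$ is non-increasing on $[\lambda,\infty)$. The spectral theorem gives $|\dot h(t)|_\pi\le\frac12\lambda e^{-\lambda t}$ for $t\ge s$. Since $h(t)\to0$, we have $g_i\le\int_s^\infty|\dot h_i(t)|\,dt$, and hence
$$\pi^\top g\le\int_s^\infty|\dot h(t)|_\pi\,dt\le\frac12e^{-\lambda s}=\frac1{4K}.$$

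Finally, $h(9\Theta+s)=e^{-tL}h(9\Theta+s-t)$ for every $t\in[\Theta,9\Theta]$. Averaging over $t$ gives, for every $i$,
$$|h_i(9\Theta+s)|\le(Bg)_i\le\pi^\top g+\osc(Bg)\le\frac1{2K}.$$
Thus $d(9\Theta+s)\le1/K$, and~\eqref{eq:linTheta} follows.
\end{proof}

These results explain the two slow examples of~\cite{Frasca12}. In the first one the graph is a line and $K=N-1$, so that $K$ cannot grow unless the network does. By Theorem~\ref{th:reversible}, the worst convergence time on a line with unit weights has the same order $N^2\ln K$ as the linear one. In the second example $\Tcon$ is exponential in $N$, while $\osc x(0)=\Delta$. Corollary~\ref{cor:uniform} then gives $\Thalf\ge\Tcon/24$, so the linear dynamics on that graph is exponentially slow as well.

We close with three examples, which concern the tightness of Theorem~\ref{th:main} and the role of our assumptions.

\begin{example}[Tightness of Theorem~\ref{th:main}]
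Let $\G$ be strongly connected and let $x(0)$ be arbitrary. Take a quantizer with a single threshold, placed at $\bar x$, and a jump of size $\Dmin$. Since $\pi$ is positive and $\bar x$ is preserved, quantized consensus means $x=\bar x\one$. By~\eqref{eq:F},
$$\osc\big(\Linv x(0)\big)=\osc F(0,\Tcon)\le\Dmin\,\Tcon .$$
So the strongly connected version of~\eqref{eq:main} is tight within a factor $2$.

For the uniform quantizer, choose $x(0)$ with $\osc x(0)=\Delta$, $\osc(\Linv x(0))=\tau\Delta$ and $\bar x=\Delta/2$. The solution meets only the threshold $\Delta/2$, so the same argument gives $\Tcon\ge\tau$, whereas $\Tlin=0$. Under detailed balance, \eqref{eq:linTheta} gives $\Thalf\le14\,\Theta(2)\le28\,\tau$. A delay proportional to $\Thalf$ is thus unavoidable in~\eqref{eq:main2}. \qed
\end{example}

\begin{example}[Fast convergence: directed cycles]\label{ex:cycle}
Let $I=\integer/N\integer$ and $a_{i,i+1}=1$, all other weights being zero. If $u=\Linv v$, then $u_i-u_{i+1}=v_i-\pi^\top v$. Summing over $n$ consecutive nodes gives $|u_i-u_{i+n}|\le\frac{n(N-n)}{N}\osc v$, so that $\tau\le N/4$. On the other hand, $L$ has a nonzero eigenvalue with real part $1-\cos(2\pi/N)\le2\pi^2/N^2$, where $\pi$ now denotes the usual constant. An operator norm dominates the spectral radius, so $d(t)\ge e^{-2\pi^2t/N^2}$. Using Theorem~\ref{th:main} with $t=0$, we obtain
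$$\Tcon^*(K)\le\frac{KN}{2},\qquad\Tlin^*(K)\ge\frac{N^2\ln K}{2\pi^2}.$$
For fixed $K$, the quantized system reaches accuracy $\Delta$ faster than the linear one, by a factor at least proportional to $N$. Hence the lower bound of Theorem~\ref{th:reversible} does not extend to all graphs. \qed
\end{example}

\begin{example}[Slow convergence: time-varying weights]\label{ex:switching}
We modify the sliding solution of~\cite[Example~1]{CDF11}. Let $I=\{1,2,3\}$, $\Delta=1$ and $\eps\in[0,1]$. The only nonzero weights are $a_{12}=a_{21}=\alpha(t)$ and $a_{23}=a_{32}=\beta(t)$, where $(\alpha,\beta)$ alternates between $(1,\eps)$ and $(\eps,1)$ at integer times.

The transition matrix of the linear dynamics over one period is stochastic and continuous in $\eps$. Its second column is positive for every $\eps\in[0,1]$. Hence the linear dynamics converges exponentially, uniformly in $\eps$.

For the quantized dynamics, let $x(0)=(0,\frac12,1)$ and $z=(0,\frac{\beta}{\alpha+\beta},1)$. This gives a Krasovskii solution with $\dot x_2=0$ and $\dot x_1=-\dot x_3=\frac{\eps}{1+\eps}$ until the three states meet. For $\eps>0$ the topology is fixed, and yet
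$$\Tcon=\frac{1+\eps}{2\eps},$$
which is unbounded as $\eps\to0$. So Corollary~\ref{cor:uniform} has no analogue for time-varying weights.

For $\eps=0$ the solution is constant, although both edges are active half of the time. Consequently, \cite[Theorem~1]{Frasca12} needs a stronger hypothesis when the topology switches. Our proofs do not use that theorem. \qed
\end{example}

\section{Summary and future work}

On a network with constant weights and a globally reachable node, uniform quantization delays consensus by at most a universal multiple of the half-life of the linear dynamics. This holds for every Krasovskii solution, including those which slide along discontinuity surfaces. The worst convergence time is determined, within universal factors, by the integrated error of the linear dynamics. It has the order of the linear convergence time under detailed balance, and can be much smaller otherwise.

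Three questions are left open by our analysis.
\begin{enumerate}
\item The constants have not been optimized. What is the smallest $C$ such that $\Tcon\le\Tlin+C\,\Thalf$ on every network?
\item The rate in~\eqref{eq:rate} comes from the jumps of $q$, and~\eqref{eq:main2} degenerates as $\Dmin\to0$. Suppose that $q$ is only assumed to be non-decreasing and within $\Delta/2$ of the identity. Is accuracy $O(\Delta)$ still reached in time $O(\Tlin^*(K))$, with universal constants?
\item The identities~\eqref{eq:F} rely on $L$ being constant. It would be useful to know how slowly the weights must vary for the linear dynamics to remain a valid benchmark.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{Aldous82}
D.~J. Aldous.
Some inequalities for reversible Markov chains.
\emph{Journal of the London Mathematical Society}, 25(3):564--576, 1982.

\bibitem{BHP17}
R.~Basu, J.~Hermon, and Y.~Peres.
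Characterization of cutoff for reversible Markov chains.
\emph{Annals of Probability}, 45(3):1448--1487, 2017.

\bibitem{BKKMU14}
P.~Berenbrink, R.~Klasing, A.~Kosowski, F.~Mallmann-Trenn, and P.~Uzna\'nski.
Improved analysis of deterministic load-balancing schemes.
arXiv:1404.4344, 2014.

\bibitem{BHSW26}
D.~Bianchi, B.~Hua, A.~G. Setti, and R.~K. Wojciechowski.
The generalized porous medium equation on graphs: well-posedness, extinction, and mass conservation.
arXiv:2607.23091, 2026.

\bibitem{CDF11}
F.~Ceragioli, C.~De~Persis, and P.~Frasca.
Discontinuities and hysteresis in quantized average consensus.
\emph{Automatica}, 47(9):1916--1928, 2011.

\bibitem{Duvaut73}
G.~Duvaut.
R\'esolution d'un probl\`eme de Stefan (fusion d'un bloc de glace \`a z\'ero degr\'e).
\emph{Comptes Rendus de l'Acad\'emie des Sciences de Paris, S\'erie A}, 276:1461--1463, 1973.

\bibitem{ELB14}
M.~El~Chamie, J.~Liu, and T.~Ba\c{s}ar.
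Design and analysis of distributed averaging with quantized communication.
arXiv:1403.4696, 2014.

\bibitem{EB14}
S.~R. Etesami and T.~Ba\c{s}ar.
Convergence time for unbiased quantized consensus over static and dynamic networks.
arXiv:1403.4109, 2014.

\bibitem{Frasca12}
P.~Frasca.
Continuous-time quantized consensus: convergence of Krasovskii solutions.
\emph{Systems \& Control Letters}, 61(2):273--278, 2012. arXiv:1107.3979.

\bibitem{FCFZ09}
P.~Frasca, R.~Carli, F.~Fagnani, and S.~Zampieri.
Average consensus on networks with quantized communication.
\emph{International Journal of Robust and Nonlinear Control}, 19(16):1787--1816, 2009.

\bibitem{Hajek79}
O.~H\'ajek.
Discontinuous differential equations I.
\emph{Journal of Differential Equations}, 32:149--170, 1979.

\bibitem{KBS07}
A.~Kashyap, T.~Ba\c{s}ar, and R.~Srikant.
Quantized consensus.
\emph{Automatica}, 43(7):1192--1203, 2007.

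\bibitem{LP17}
D.~A. Levin and Y.~Peres.
\emph{Markov Chains and Mixing Times}.
American Mathematical Society, second edition, 2017.

\bibitem{LevinePeres09}
L.~Levine and Y.~Peres.
Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile.
\emph{Potential Analysis}, 30:1--27, 2009.

\bibitem{RSW98}
Y.~Rabani, A.~Sinclair, and R.~Wanka.
Local divergence of Markov chains and the analysis of iterative load-balancing schemes.
In \emph{IEEE Symposium on Foundations of Computer Science}, 1998.

\bibitem{WYSJ17}
J.~Wei, X.~Yi, H.~Sandberg, and K.~H. Johansson.
Nonlinear consensus protocols with applications to quantized systems.
arXiv:1704.03054, 2017.

\end{thebibliography}

\end{document}
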